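# A Dichotomy for Approximate Kalman Filtering in Shattered Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted Kalman filters are fast because they process interchangeable variables together. Uneven observations destroy this symmetry. We determine which Gaussian potentials still allow fast filtering when no symmetry is left. Fix a finite language of linear Gaussian potentials that may be attached to arbitrary tuples of $N$ state variables, and let the horizon, data, weights and prior variances be polynomially bounded. Suppose that the noiseless constraint behind each potential can be written with two-variable equations. Then, for all fixed $\varepsilon,\delta>0$, a randomized filter processes a timestep of $O(N)$ potentials in $O(N^{1+\delta})$ time and memory, and matches the Kalman error covariance within a factor $1+\varepsilon$ in every direction. The noise within a potential may be correlated. For every other language, $\Omega(N^2)$ bits of memory are necessary in the worst case, even for much coarser estimates. The algorithm rests on a new sparse approximation of the transfer current matrix of a graph.

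## 1 Introduction

The Kalman Filter (KF) [Kalman, 1960] computes the posterior of a linear Gaussian system from a stream of observations. With $N$ state variables it stores $N^2$ numbers, and its usual implementation takes cubic time per timestep. Relational models reach prohibitive values of $N$ quickly, because they have a variable for every object or tuple of objects.

Choi, Guzman-Rivera and Amir [2011] introduced Relational Gaussian Models (RGMs) and a filter that is linear in $N$ while the variables form a bounded number of interchangeable groups. Differences in observed values leave the groups intact. Differences in the number of observations split them, and eventually the model shatters. Those authors closed with this limitation and saw approximate regrouping as the only general remedy. Their work leaves a basic question: is symmetry needed for fast filtering, or can the form of the potentials be enough?

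We answer this question for every finite language of Gaussian potentials, when potentials may be attached to arbitrary variables and inputs are polynomially bounded. Call a potential *pair-generated* if the equations that it enforces in the noiseless limit can be written with at most two variables each. If all potentials in the language are pair-generated, almost linear time and memory suffice to come within any fixed factor $1+\varepsilon$ of the KF. This requires no symmetry, low rank or forgetting of the past. Otherwise, every filter needs quadratic memory on some inputs (Theorem 13).

The main difficulty is correlated noise. Scalar pairwise potentials can be marginalized with known algorithms for graph Laplacians. A pair-generated potential is only within a constant factor of a product of such potentials, and replacing it by that product loses the constant factor. We keep the discrepancy in a second sparse matrix, and prove that this matrix can be kept sparse under marginalization (Theorem 8). The proof needs a constructive form of the localization of electrical flows (Theorem 6).

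Section 2 defines the problem. Section 3 develops the marginalization step. Section 4 gives the filter, the lower bound and the main theorem. Section 5 applies them to RGMs and social networks. Section 6 reviews earlier work, and Section 7 concludes.

## 2 Model and Problem Definitions

### 2.1 Languages of Gaussian Potentials

A **template** is a real matrix $A$ with $k$ columns. Given a tuple $S$ of $k$ distinct scalar variables, a weight $w>0$ and a data vector $y$, it defines the ground potential

$$\exp\left(-\tfrac w2\|y-Ax_S\|^2\right).$$

Transition, observation and pairwise models all have this form. The vector $y$ carries the observation or control input, and the noise covariance is absorbed into $A$. A **language** $\Gamma$ is a finite set of templates.

A matrix is **pairwise** if each row has at most two nonzero entries. A template is **pair-generated** if it has the same row space as a pairwise matrix. This can be tested by intersecting the row space with each coordinate plane.

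For example, $x'-x\sim\mathcal N(y,Q)$ is pair-generated for vectors $x,x'$ and every positive definite $Q$. So is every template of full column rank. The template $(1,1,-1)$ is not.

### 2.2 A Filtering Problem without Symmetry

The input is a stream of operations of four kinds.

- **Create** introduces a live variable with a prior $\mathcal N(y,1/w)$.
- **Attach** adds a ground potential from $\Gamma$ on any tuple of live variables.
- **Retire** marginalizes a live variable.
- **Query** asks for the posterior of the live variables.

A KF timestep creates the next state, attaches the transitions, retires the old state, attaches the remaining potentials and queries.

We also allow a **lifted attach**, which adds all groundings of a parfactor (a template applied to relational atoms) with common $w$ and $y$. Its boundedly many logical variables take distinct values in given sets of objects, any two of which are equal or disjoint. Permutations of the objects then act transitively on the groundings.

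The *size* of an operation is the number of variables it mentions. An **$(N,U)$-stream** has at most $N\le U$ live variables at any time, at most $U$ queries, total size at most $U$, weights in $[1/U,U]$, and data of norm at most $U$. The filter knows $N$ and $U$, and the stream does not depend on its random choices.

The priors can be very weak. If a model lacks them but has polynomially bounded data and joint covariance, then priors $\mathcal N(0,U)$, with $U$ a large polynomial, change its posterior by an inverse polynomial. Exponentially growing variances are outside our scope.

### 2.3 Accuracy and Conventions

Stack all priors and ground potentials received so far, scaled by $\sqrt w$. The joint density is then proportional to $\exp(-\frac12\|z-Mx\|^2)$. Let $I_V$ select the coordinates in a set $V$. The exact posterior of the live variables has mean and covariance

$$\mu=E_0z,\qquad \Sigma=E_0E_0^\top,\qquad\text{where } E_0=I_{\rm live}(M^\top M)^{-1}M^\top .$$

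An answer $(\hat\mu,\hat\Sigma)$ is **$\varepsilon$-accurate** if:

- **(A1)** $(1+\varepsilon)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$.
- **(A2)** $\hat\mu=Ez$, where $E$ does not depend on the data, $EM=I_{\rm live}$ and $EE^\top\preceq(1+\varepsilon)\Sigma$.

By (A2), the estimation error is $E\xi$, where $\xi=z-Mx$ is the residual of the true trajectory. If $\mathbb E\,\xi\xi^\top\preceq I$, as for independent noises with the stated variances, then every functional $c^\top x_{\rm live}$ is estimated with mean squared error at most $(1+\varepsilon)c^\top\Sigma c$.

Moreover, $G=E-E_0$ satisfies $GM=0$. Hence $GE_0^\top=0$, and

$$GG^\top=EE^\top-\Sigma\preceq\varepsilon\Sigma,\qquad \hat\mu-\mu=G(z-Mx)\ \text{ for every }x. \tag{1}$$

Throughout, $\Gamma,\varepsilon,\delta$ are fixed and $U$ is large. The notation $\tilde O$ hides powers of $\log U$, whose exponents may depend on the fixed parameters. A symmetric matrix is **moderate** if its eigenvalues lie in $[U^{-O(1)},U^{O(1)}]$. All dimensions are $U^{O(1)}$, and each randomized routine fails with probability at most $U^{-c}$, for a constant $c$ of our choice.

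We count arithmetic operations. Linear systems are solved iteratively to error $U^{-c}$, and we write these solves as exact. The systems are moderate and our recursion has constant depth, so this adds to $\hat\mu$ only an arbitrarily small inverse polynomial error. For the same reason, the stored state can be rounded to words of $O(\log U)$ bits.

We write $X\approx_\eta Y$ for $e^{-\eta}Y\preceq X\preceq e^\eta Y$. The marginal of a precision matrix $J$ on $V$ is the Schur complement $\mathrm{Sc}(J,V)=((J^{-1})_{VV})^{-1}$. It preserves $\preceq$, and hence $\approx_\eta$.

## 3 Sparse Marginalization

We represent a precision matrix as $B^\top WB$, where $B$ is pairwise and $W$ is sparse and well conditioned. The matrix $W$ of a marginal turns out to be a function of the old $W$ and of an orthogonal projection. Most of this section constructs a sparse approximation of that projection.

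### 3.1 Basic Operations

The *comparison matrix* of $L$ replaces each off-diagonal entry $L_{uv}$ by $-|L_{uv}|$. The first lemma collects known results.

**Lemma 1** *Let $L$ be symmetric, with $m$ nonzeros and a moderate comparison matrix.*

*(i) In time $\tilde O(m)$ one can solve a system in $L$, and find a moderate diagonal $S$ such that $SLS$ is diagonally dominant with margin at least $U^{-O(1)}$ in every row.*

*(ii) Given $V$ and $0<\eta\le\frac12$, in time $\tilde O(m/\eta^2)$ one can find a pairwise $B$ with $\tilde O(|V|/\eta^2)$ rows and $B^\top B\approx_\eta\mathrm{Sc}(L,V)$.*

Let $\|X\|$ be the spectral norm and $|X|$ the entrywise absolute value. The **regular norm** is $\|X\|_r=\|\,|X|\,\|$. It is subadditive, submultiplicative and monotone in $|X|$, and it is at least $\|X\|$. Matrices of small regular norm can be multiplied by sampling.

**Lemma 2** *Let $X=X_1\cdots X_j$ be a $p\times q$ product of a fixed number of explicit matrices, whose dimensions and nonzeros total $m$. Suppose $\prod_i\|X_i\|_r\le K$, with $K\ge1$. For $0<\eta<1$, in time $\tilde O(mK^2/\eta^2)$ one can find $\tilde X$ with $\tilde O((p+q)K^2/\eta^2)$ nonzeros such that $\|\tilde X-X\|\le\eta$ and $\|\tilde X\|_r\le K+1$.*

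Both lemmas are proved in Appendix A.

An **incidence matrix** has rows $\sqrt{w_e}(x_u-x_v)$, one for each edge $e=uv$ of a multigraph on $\{0,1,\dots,n\}$. Vertex $0$ is the ground: it has no column, and $x_0=0$. A *signed* incidence matrix has rows $\sqrt{w_e}(x_u-\sigma_ex_v)$, with $\sigma_e=\pm1$.

The **double cover** [Gremban, 1996] of a signed matrix replaces each $u\ne0$ by $u^+$ and $u^-$, and each row $e$ by the two rows $e^\pm=\sqrt{w_e}(x_{u^\pm}-x_{v^{\pm\sigma_e}})$. Take normalized differences and sums of the paired rows and of the paired columns. In these coordinates, the cover is the direct sum of the signed matrix and its version with all $\sigma_e=1$.

### 3.2 An Entropy Bound

In Sections 3.2 and 3.3, $C$ is an $m\times n$ incidence matrix and $L=C^\top C$ is moderate. For a scale $\omega\in[U^{-O(1)},U^{O(1)}]$, define

$$R=\omega(L+\omega I)^{-1},\qquad T=CR/\sqrt\omega .$$

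Then $\|T\|\le\frac12$, and $R$ is symmetric and entrywise nonnegative. Let $g=L\mathbf 1\ge0$ list the edge weights to the ground. We have

$$\sum_u(1+g_u/\omega)R_{ua}=1\quad\text{for every }a. \tag{2}$$

Put $R_{0a}=0$ and $0/0=0$. For $e=uv$, define

$$P_{ea}=R_{ua}+R_{va},\qquad F_{ea}=T_{ea}^2/P_{ea},\qquad \varphi_e=\sum_aF_{ea}.$$

**Lemma 3** *Let $\Lambda=2+2\ln\sum_u(1+g_u/\omega)=O(\log U)$. For every vertex $a\neq0$,*

$$\sum_eF_{ea}\le\Lambda\qquad\text{and}\qquad\sum_e\varphi_eP_{ea}\le\Lambda .$$

**Proof** Let $h_u=R_{ua}$, $f_a(u)=\sum_{e\ni u}F_{ea}$ and $\psi(t)=-t\ln t$. We claim that for $u\ne0$,

$$\tfrac12f_a(u)\le\big(R^{-1}\psi(h)\big)_u+\mathbb 1_{u=a}. \tag{3}$$

Note that $(Lh)_u=\omega(\mathbb 1_{u=a}-h_u)$. If $h_u=0$, this forces $u\ne a$ and $h=0$ on all neighbors of $u$, so both sides of (3) vanish.

Suppose $h_u>0$. Since $\psi''(t)=-1/t$, for $s\ge0$ and $t>0$ we have

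$$\frac{(s-t)^2}{2(s+t)}\le\psi(t)-\psi(s)+\psi'(t)(s-t).$$

Take $t=h_u$ and $s=h_v$, multiply by $w_e/\omega$, and sum over the edges $e=uv$ at $u$. This gives

$$\tfrac12f_a(u)\le\omega^{-1}(L\psi(h))_u+(1+\ln h_u)(\mathbb 1_{u=a}-h_u).$$

Because $h_u\le1$, the last term is at most $\mathbb 1_{u=a}+\psi(h_u)$. Since $R^{-1}=I+L/\omega$, (3) follows.

By (2) and Jensen's inequality,

$$\sum_u(1+g_u/\omega)\psi(R_{ua})\le\Lambda/2-1. \tag{4}$$

Summing (3) over $u$ and using (4) proves the first bound. For the second, multiply (3) by $R_{bu}$ and sum over $u$ and $a$:

$$\sum_e\varphi_eP_{eb}=\sum_{a,u}R_{bu}f_a(u)\le2\sum_a\big(\psi(R_{ba})+R_{ba}\big)\le\Lambda .$$

The last step uses (2), (4) and the symmetry of $R$. ∎

### 3.3 A Sparse Transfer Current Matrix

The matrix $T$ is dense, and we cannot afford to compute its entries. We first find positions and magnitudes that can support a sparse approximation, and then find the values.

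Call families of vectors $(p_e)$ and $(q_a)$ *normalized* if $\sum_e\|p_e\|^2\le1$ and $\sum_a\|q_a\|^2\le1$. For such families and any matrix $X$,

$$\Big|\sum_{e,a}X_{ea}\langle p_e,q_a\rangle\Big|\le\|X\|. \tag{5}$$

**Lemma 4** *Let $0<\eta<1$ and $1/\eta=\tilde O(1)$. In time $\tilde O(m)$ one can find a nonnegative matrix $H$, with $\tilde O(m)$ nonzeros and $\|H\|=\tilde O(1)$, such that all normalized families satisfy*

$$\sum_{e,a}T_{ea}\langle p_e,q_a\rangle\le\sum_{e,a}H_{ea}|\langle p_e,q_a\rangle|+\eta .$$

**Proof** *A dense bound on the entries.* Let $\theta=\eta^2/(9\Lambda)$, and let $T_e$ be row $e$ of $T$. Compute numbers $\gamma_e$ with

$$\|T_e\|_1\le\theta\gamma_e\le2\|T_e\|_1+1/m .$$

To do so, multiply $T$ by $O(\log U)$ vectors of independent Cauchy variables and take scaled medians of absolute values [Indyk, 2006]. Each product costs one solve.

Put $Q_{ea}=\gamma_eP_{ea}$, and call $(e,a)$ *heavy* if $|T_{ea}|>Q_{ea}$. In each row, the heavy entries have $\sum_aP_{ea}\le\theta$. Since $|T_{ea}|=\sqrt{P_{ea}F_{ea}}$, Cauchy–Schwarz and Lemma 3 give

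$$\sum_{\rm heavy}|T_{ea}|\,\|p_e\|\,\|q_a\|\le\sqrt{\theta\Lambda}=\eta/3 .$$

Consequently,

$$\sum T_{ea}\langle p_e,q_a\rangle\le\sum Q_{ea}|\langle p_e,q_a\rangle|+\eta/3. \tag{6}$$

*Approximating $Q$ in norm.* By Cauchy–Schwarz, $\|T_e\|_1^2\le\varphi_e\sum_aP_{ea}\le2\varphi_e$. Thus $\theta^2\gamma_e^2\le16\varphi_e+2/m^2$. Let $D$ be diagonal, with $D_{uu}=1+\sum_{e\ni u}\gamma_e^2$. By the second bound of Lemma 3, the row sums of $RD$ are at most

$$K=1+(16\Lambda+4)/\theta^2=\tilde O(1).$$

The matrix $Z=D^{1/2}RD^{1/2}$ is similar to the nonnegative matrix $RD$, so $0\preceq Z\preceq KI$.

Let $Y_{eu}=\gamma_eD_{uu}^{-1/2}$ if $u\in e$, and $Y_{eu}=0$ otherwise. Then $\|Y\|_r\le\sqrt2$ and $Q=YZD^{-1/2}$. In particular, $\|Q\|\le2K$.

Now consider

$$\begin{pmatrix}I+L/\omega&-D^{1/2}\\-D^{1/2}&2KI\end{pmatrix}.$$

Its Schur complement on the second block is $2KI-Z\succeq KI$. It is therefore moderate, and it equals its comparison matrix. Lemma 1(ii) gives a pairwise $B$ such that $\tilde Z=2KI-B^\top B$ approximates $Z$ to any inverse polylogarithmic error. A pairwise matrix satisfies $|B|^\top|B|\preceq2\,\mathrm{diag}(B^\top B)$, so $\|\tilde Z\|_r=O(K)$.

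Put $\tau=\eta/(6K)$. Lemma 2, applied to $Y\tilde ZD^{-1/2}$, gives $\tilde Q$ with $\tilde O(m)$ nonzeros and

$$\|\tilde Q-Q\|\le\tau\eta/3,\qquad\|\tilde Q\|_r=O(K).$$

*Replacing $Q$ by $\tilde Q$.* The right side of (6) is not bilinear, but tensor squares bound it by a bilinear expression. Discard zero vectors, and put

$$t_{ea}=\Big\langle\frac{p_e\otimes p_e}{\|p_e\|},\frac{q_a\otimes q_a}{\|q_a\|}\Big\rangle=\frac{\langle p_e,q_a\rangle^2}{\|p_e\|\|q_a\|}.$$

The tensor families are normalized, and

$$0\le t_{ea}\le|\langle p_e,q_a\rangle|\le\tau\|p_e\|\|q_a\|+t_{ea}/\tau .$$

Applying (5) to $Q-\tilde Q$ and the tensor families, we get

$$\sum Q_{ea}|\langle p_e,q_a\rangle|\le2K\tau+\frac1\tau\sum Q_{ea}t_{ea}\le\frac{2\eta}3+\frac1\tau\sum|\tilde Q_{ea}|\,|\langle p_e,q_a\rangle| .$$

Together with (6), this proves the lemma for $H=|\tilde Q|/\tau$. ∎

**Lemma 5** *Given $H$ as in Lemma 4, in time $\tilde O(m)$ one can find $X$ with $|X|\le H$ entrywise and $\|T-X\|\le8\eta$.*

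**Proof** We use matrix multiplicative weights [Arora and Kale, 2007]. Let $\rho=\tilde O(1)$ bound $\|H\|+1$. Put $\beta=\eta/\rho^2$ and $r=\lceil\rho^2\eta^{-2}\ln(m+n)\rceil$. For $t=1,\dots,r$ we choose $X_t$ with $|X_t|\le H$. Write

$$\Delta_t=\begin{pmatrix}0&T-X_t\\(T-X_t)^\top&0\end{pmatrix},\qquad\Phi_t=\beta\sum_{s<t}\Delta_s,\qquad\Psi_t=\frac{e^{\Phi_t/2}}{\sqrt{\operatorname{tr}e^{\Phi_t}}}.$$

The rows of $\Psi_t$ form normalized families $(p_e)$ and $(q_a)$. We need estimates $c_{ea}$ on the support of $H$ with

$$\sum H_{ea}\,|c_{ea}-\langle p_e,q_a\rangle|\le\eta. \tag{7}$$

Since $\|\Phi_t\|=\tilde O(1)$, a Taylor polynomial of degree $\tilde O(1)$ approximates $\Psi_t$ within $\eta/(10\rho)$ in Frobenius norm. This contributes at most $0.3\eta$ to (7). A Johnson–Lindenstrauss projection to $\tilde O(1)$ dimensions preserves each inner product of rows within $\eta/(4\rho)$ times the product of their lengths. This contributes at most $\eta/2$. The projected rows cost $\tilde O(1)$ products with $\Phi_t$, each taking time $\tilde O(m)$. We use only the signs of the estimates, so the trace need not be computed.

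Set $(X_t)_{ea}=H_{ea}\operatorname{sign}(c_{ea})$. By (7) and Lemma 4,

$$\operatorname{tr}(\Psi_t^2\Delta_t)=2\sum(T-X_t)_{ea}\langle p_e,q_a\rangle\le6\eta .$$

We have $\|\Delta_t\|\le\rho$ and $\beta\rho\le1$. The Golden–Thompson inequality therefore gives

$$\operatorname{tr}e^{\Phi_{t+1}}\le(1+6\beta\eta+\beta^2\rho^2)\operatorname{tr}e^{\Phi_t}.$$

For the average $X$ of the $X_t$, it follows that

$$\|T-X\|=\frac{\lambda_{\max}(\Phi_{r+1})}{\beta r}\le6\eta+\beta\rho^2+\frac{\ln(m+n)}{\beta r}\le8\eta. \qquad ∎$$

The projection $\Pi=CL^{-1}C^\top$ is the *transfer current matrix* of the graph.

**Theorem 6** *Let $C$ be an incidence matrix with $m$ rows and $C^\top C$ moderate, and let $1/\eta=\tilde O(1)$. In time $\tilde O(m)$ one can find $X$ with $\tilde O(m)$ nonzeros such that $\|X\|_r=\tilde O(1)$ and $\|X-\Pi\|\le\eta$.*

**Proof** Take scales $\omega_i=\omega_0(1+\eta)^i$, with $\omega_0\le\eta\lambda_{\min}(L)$, $\omega_r\ge\lambda_{\max}(L)/\eta$ and $r=\tilde O(1)$. For each eigenvalue $\lambda$ of $L$,

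$$\sum_{i<r}\frac{\eta\omega_i\lambda}{(\lambda+\omega_i)(\lambda+\omega_{i+1})}=\frac\lambda{\lambda+\omega_0}-\frac\lambda{\lambda+\omega_r}\in[1-2\eta,1].$$

Replacing $\omega_{i+1}$ by $\omega_i$ increases each term by a factor of at most $1+\eta$.

Let $T^{(i)}$ be $T$ at scale $\omega_i$. On the left singular vectors of $C$, the matrix $T^{(i)}T^{(i)\top}$ has eigenvalues $\omega_i\lambda/(\lambda+\omega_i)^2$. Therefore

$$\Big\|\Pi-\eta\sum_{i<r}T^{(i)}T^{(i)\top}\Big\|\le2\eta .$$

Approximate each $T^{(i)}$ within $1/r$ by Lemmas 4 and 5, and each product within $1/r$ by Lemma 2. The resulting sum has the required sparsity and regular norm, and error $O(\eta)$. Rescale $\eta$. ∎

### 3.4 Marginalization with Correlated Noise

Consider an input of size $m$ that defines a matrix $Z$ with $\|Z\|=O(1)$ and dimensions $\tilde O(m)$. Call $Z$ **sparsifiable** if, for every fixed $\eta>0$, one can find in time $\tilde O(m)$ an explicit $X$ with $\|X-Z\|\le\eta$ and $\|X\|_r=\tilde O(1)$.

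By Lemma 2 with one factor, a $p\times q$ sparsifiable matrix has such approximations with $\tilde O(p+q)$ nonzeros. This holds even if $p$ and $q$ are much smaller than $m$.

Sparsifiable matrices are closed under fixed linear combinations, transposes and submatrices. By Lemma 2 they are closed under products. By polynomial approximation, $f(Z)$ is then sparsifiable whenever $Z$ is symmetric and sparsifiable and $f$ is a fixed continuous function.

**Lemma 7** *Let $C$ be pairwise, with $m$ rows and entries of magnitude $U^{O(1)}$. Suppose that it contains the rows of $\alpha I$, where $\alpha\ge U^{-O(1)}$. Then the orthogonal projection $\Pi$ onto the range of $C$ is sparsifiable.*

**Proof** Up to sign, each row is $a_ex_u-\sigma_eb_ex_v$, with $a_e\ge b_e\ge0$ and $\sigma_e=\pm1$. Let $\bar C$ be the same matrix with all $\sigma_e=1$. Then $\bar C^\top\bar C$ is moderate and has nonpositive off-diagonal entries.

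Scaling the columns does not change $\Pi$. By Lemma 1(i), we may thus assume that $\bar C^\top\bar C$ has row sums $g_u\ge U^{-O(1)}$. After scaling, relabel the endpoints so that $a_e\ge b_e$ again. Comparing coefficients gives

$$\|Cx\|^2=\sum_ea_eb_e(x_u-\sigma_ex_v)^2+\sum_ug_ux_u^2. \tag{8}$$

Each row also decomposes as

$$a_ex_u-\sigma_eb_ex_v=b_e(x_u-\sigma_ex_v)+(a_e-b_e)x_u. \tag{9}$$

Since $b_e^2\le a_eb_e$, (8) and (9) imply $\sum_e(a_e-b_e)^2x_u^2\le4\|Cx\|^2$.

Let $C_0$ be the signed incidence matrix formed by the nonzero rows among

$$\sqrt{a_eb_e}\,(x_u-\sigma_ex_v),\qquad(a_e-b_e)x_u,\qquad\sqrt{g_u}\,x_u .$$

Then $\|Cx\|^2\le\|C_0x\|^2\le5\|Cx\|^2$. By (9), $C=\Theta C_0$ for an explicit $\Theta$ with entries in $[-1,1]$, at most two nonzeros per row and at most one per column. Thus $\|\Theta\|_r\le\sqrt2$.

The double cover of $C_0$ has a moderate Gram matrix, because of the rows $\sqrt{g_u}x_u$. Its projection $\Pi_1$ is sparsifiable by Theorem 6. The projection of $C_0$ is $\Pi_0=O^\top\Pi_1O$, where column $e$ of $O$ has entries $\pm1/\sqrt2$ in rows $e^\pm$. So $\Pi_0$ is sparsifiable.

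Finally, $\Theta\Pi_0\Theta^\top$ has the same range as $C$, and its nonzero eigenvalues lie in $[\frac15,1]$. Hence $\Pi=f(\Theta\Pi_0\Theta^\top)$ for $f(t)=\min(5t,1)$. ∎

A **summary of distortion $\kappa$** is a pair $(B,W)$ in which $B$ is pairwise, $W$ is symmetric, the precision $J=B^\top WB$ is moderate, and

$$\kappa^{-1}I\preceq W\preceq\kappa I,\qquad\|W\|_r=\tilde O(1).$$

Its size is the number of nonzeros of $B$ and $W$. Summaries are added by stacking the matrices $B$ and taking the direct sum of the matrices $W$. The distortion and regular norm of a sum are the largest among its terms.

**Theorem 8** *Fix $\kappa\ge1$ and $0<\eta\le\frac12$. Take a summary of size $m$, distortion $\kappa$ and precision $J$, and a set $V$ of its variables. In time $\tilde O(m)$ one can find a summary on $V$ of size $\tilde O(|V|)$ and distortion $4\kappa$, whose precision $J'$ satisfies $J'\approx_\eta\mathrm{Sc}(J,V)$.*

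**Proof** Choose $\alpha=U^{-O(1)}$ with $\alpha^2I\preceq\frac14B^\top B$. The comparison matrix of a pairwise Gram matrix is positive semidefinite, so Lemma 1(ii) applies to $B^\top B+\alpha^2I$. With accuracy $\frac14$, it gives a pairwise $B'$ with $\tilde O(|V|)$ rows and

$$\tfrac12\,\mathrm{Sc}(B^\top B,V)\preceq B'^\top B'\preceq2\,\mathrm{Sc}(B^\top B,V). \tag{10}$$

Let $J^*=\mathrm{Sc}(J,V)$ and $Y=B'(J^*)^{-1/2}$. The eigenvalues of $Y^\top Y$ lie in $[\frac1{2\kappa},2\kappa]$. For $f(t)=\min(2\kappa,1/t)$, we have $Y^\top f(YY^\top)Y=Y^\top Yf(Y^\top Y)=I$. Equivalently,

$$B'^\top f(YY^\top)B'=J^*. \tag{11}$$

We show that $YY^\top$ is sparsifiable. Stack $B$, $B'$ (padded with zero columns) and $\alpha I$ into a matrix $C$. By (10), $B^\top B\preceq C^\top C\preceq4B^\top B$. Let $W_0=W\oplus0\oplus0$, so that $J=C^\top W_0C$. Let $\Pi$ project onto the range of $C$.

The eigenvalues of $\Pi W_0\Pi$ on that range lie in $[\frac1{4\kappa},\kappa]$. In the orthonormal basis given by the columns of $C(C^\top C)^{-1/2}$, one checks that

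$$CJ^{-1}C^\top=(\Pi W_0\Pi)^+ .$$

The pseudoinverse is obtained by applying the continuous function $\min(16\kappa^2t,1/t)$ to $\Pi W_0\Pi$. It is therefore sparsifiable by Lemma 7. Its middle diagonal block is $B'(J^{-1})_{VV}B'^\top=YY^\top$.

It follows that $f(YY^\top)$ is sparsifiable. Its dimension is $\tilde O(|V|)$, and its eigenvalues lie in $[\frac1{2\kappa},2\kappa]$. Approximate it within $\eta/(4\kappa)$ using $\tilde O(|V|)$ nonzeros, and symmetrize. The result $W'$ satisfies

$$(1-\eta/2)f(YY^\top)\preceq W'\preceq(1+\eta/2)f(YY^\top).$$

By (11), $(B',W')$ is the required summary. ∎

Each use of Theorem 8 increases the distortion and the exponents hidden in $\tilde O$. The filter therefore nests it only a constant number of times.

## 4 Algorithms and Computational Complexity

### 4.1 The Filter

Assume that all templates in $\Gamma$ are pair-generated. For $0<\varepsilon,\delta<1$, set

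$$d=\lceil4/\delta\rceil,\qquad b=\lceil U^{\delta/2}\rceil,\qquad\eta=\varepsilon/(4d+4).$$

We first remove lifted operations without enumerating their groundings.

**Lemma 9** *A lifted attach of size $n$, with rows $(M_0,z_0)$, can be replaced in time $\tilde O(n)$ by $\tilde O(n)$ ground potentials with rows $(M_1,z_1)=(\Omega M_0,\Omega z_0)$. Here $\Omega$ does not depend on the data, $\|\Omega\|^2\le e^\eta$, and $M_1^\top M_1\approx_\eta M_0^\top M_0$.*

**Proof** Suppose there are $q$ groundings, with precisions $J_S$ summing to $J$. By transitivity, the numbers $\operatorname{tr}(J^+J_S)$ are equal. Their sum is at most $n$, so $J_S\preceq(n/q)J$.

Sample $s=O(n\eta^{-2}\log U)$ groundings uniformly and multiply their weights by $q/s$. The matrix Chernoff bound [Tropp, 2012] gives $M_1^\top M_1\approx_\eta J$. Take $\Omega=M_1M_0^+$. Then $\Omega M_0=M_1$ and $\|\Omega\|^2\le e^\eta$.

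The vector $M_0^+z_0$ is the minimum-norm minimizer of a permutation-invariant function. It is thus constant on each of the at most $k$ orbits of variables. A least squares problem of constant size gives this vector, and hence $z_1$. ∎

The resulting stream has fewer than $U^2$ operations, with weights between $U^{-O(1)}$ and $U^{O(1)}$. Cut it into **leaves** of $N$ operations.

Each leaf that mentions a variable receives a fraction $1/(2U^2)$ of that variable's prior weight. The leaf that retires the variable receives all that remains. Dividing a prior in this way applies an isometry to its row of $(M,z)$, and it makes the precision of every leaf moderate.

Factor each template as $A=G_AB_A$, where $B_A$ is pairwise and its rows form a basis of the row space. Then $G_A$ has full column rank. A ground potential contributes the blocks $\sqrt wB_A$ and $G_A^\top G_A$ to a summary. So each leaf has a summary of size $O(N)$, whose distortion depends only on $\Gamma$.

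A **node** covers an interval of leaves, and stores a summary and an information vector $h$. A leaf with rows $(M,z)$ has level $0$ and $h=M^\top z$. The **boundary** of a node consists of the variables it mentions that are live just before or just after its interval. There are at most $2N$ of them. Its other variables occur nowhere outside the interval.

```
PROCEDURE SummaryFilter
For each operation:
  1. Expand it if it is lifted (Lemma 9), and append it to the open leaf.
     Store each completed leaf as a node of level 0.
  2. Whenever some level l holds b nodes:
     (a) (J, h) <- their sum;  V <- the boundary of their union.
     (b) J' <- the approximate marginal of J on V (Theorem 8).
     (c) h' <- J' (J^{-1} h)_V.
     (d) Replace the b nodes by (J', h') at level l + 1.
  3. On a query:
     (a) (J, h) <- the sum of all nodes, the open leaf and unspent priors.
     (b) Return (J^{-1} h)_live and, implicitly, (J^{-1})_{live,live}.
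```

Figure 1: The filter for pair-generated languages. Since $b^d\ge U^2$, no level exceeds $d$.

**Lemma 10** *With probability at least $1-1/U$, SummaryFilter is $\varepsilon$-accurate at every query.*

**Proof** By a union bound, assume that all randomized routines succeed. Consider a node $(J,h)$ of level $\ell$, on variables $V$, whose interval has rows $(M,z)$. We claim that some data-independent matrix $F$ satisfies

$$J\approx_{\ell\eta}\mathrm{Sc}(M^\top M,V),\qquad h=Fz,\qquad FM=JI_V,\qquad FF^\top\preceq e^{\ell\eta}J. \tag{12}$$

For a leaf, take $F=M^\top$.

Summing nodes preserves (12). Their eliminated variables are private, so the Schur complements add. Their rows are disjoint, so the matrices $FF^\top$ add.

Steps 2(b) and 2(c) replace $F$ by $F'=J'I_VJ^{-1}F$, where $V$ is now the new boundary. The first statement of (12) at level $\ell+1$ follows from Theorem 8, and the next two are immediate. For the last, $(J^{-1})_{VV}\preceq e^\eta J'^{-1}$ gives

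$$F'F'^\top\preceq e^{\ell\eta}J'(J^{-1})_{VV}J'\preceq e^{(\ell+1)\eta}J'.$$

At a query, the sum $(J,h)$ satisfies (12) with $\ell=d$ for the expanded stream. Let $(M,z)$ now denote the original rows. The expanded rows are $(\Omega M,\Omega z)$, where $\Omega$ is block diagonal and $\|\Omega\|^2\le e^\eta$. Their precision is within $e^{\pm\eta}$ of $M^\top M$. Hence $\hat\Sigma\approx_{(d+1)\eta}\Sigma$, which gives (A1).

The estimate is $\hat\mu=Ez$, with $E=I_{\rm live}J^{-1}F\Omega$. By (12), $EM=I_{\rm live}$ and

$$EE^\top\preceq e^{(d+1)\eta}\hat\Sigma\preceq e^{\varepsilon/2}\Sigma\preceq(1+\varepsilon)\Sigma .$$

This is (A2). ∎

**Lemma 11** *SummaryFilter uses $O(NU^\delta)$ words, and amortized time $\tilde O(1)$ per unit of operation size. In time $O(NU^\delta)$, a query returns $\hat\mu$ and all marginal variances within a factor $1+\varepsilon$. Multiplying a vector by $\hat\Sigma$ takes the same time.*

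**Proof** The depth is constant, so all nodes have constant distortion and size $\tilde O(N)$. A merge costs $\tilde O(bN)$, and each level has at most one merge per $bN$ operations. At most $b(d+1)$ nodes are stored, of total size $\tilde O(bN)=O(NU^\delta)$.

To solve a system in $J=B^\top WB$, precondition with $B^\top B+\alpha^2I$ and apply Lemma 1(i). The relative condition number is constant, so a solve costs $\tilde O(bN)$.

For variances we follow Spielman and Srivastava [2011]. The entry $\hat\Sigma_{vv}$ is the squared length of column $v$ of $W^{1/2}BJ^{-1}$. Replace $W^{1/2}$ by a polynomial in $W$ of constant degree, and apply a Johnson–Lindenstrauss projection. Then $O(\log U)$ solves give all these entries within $e^{\pm\varepsilon/4}$. This suffices because $\hat\Sigma\approx_{\varepsilon/4}\Sigma$. ∎

### 4.2 A Lower Bound for All Other Languages

**Lemma 12** *Let $A$ be a template that is not pair-generated, and fix $c\ge0$. There is a constant $c'$ with the following property. Any randomized filter for $(N,N^{c'})$-streams over $\{A\}$ that estimates a requested posterior mean within $N^c$ posterior standard deviations, with probability at least $2/3$, must keep $\Omega(N^2)$ bits. This holds even for streams of $O(N^2)$ ground operations with $\min_x\|z-Mx\|\le1$.*

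**Proof** *A three-variable equation.* Every subspace is spanned by its nonzero vectors of minimal support. So the row space of $A$ has such a vector with support size $s\ge3$. After reordering and scaling, it is

$$r=(-\alpha,-\beta,1,r_4,\dots,r_s,0,\dots,0),\qquad\alpha\beta\ne0 .$$

By minimality, every row-space vector supported on the first $s$ coordinates is a multiple of $r$. The projection of $\ker A$ onto these coordinates is therefore the hyperplane orthogonal to $r$. In particular, the $s$-tuple $(t,t',\alpha t+\beta t',0,\dots,0)$ extends to a kernel vector, linearly in $(t,t')$.

*Gates and clamps.* Put $U=N^{c'}$. Call a variable *loose* if its prior is $\mathcal N(0,U)$, and *pinned* if its prior is $\mathcal N(0,1/U)$.

A *gate* on variables $u,v$ attaches $A$ with weight $U$ and data $0$. Its arguments are $u$, $v$, a new loose output $o$, new pinned variables in positions $4,\dots,s$, and new loose variables elsewhere. The functional $x_o-\alpha x_u-\beta x_v$ is then a combination of $O(1)$ rows of $M$, with coefficients $O(U^{-1/2})$.

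A *clamp* of $u$ to a value $t$ attaches $A$ to $u$ and $k-1$ new pinned variables. Its weight is $U$, and its data is $t$ times the first column of $A$. Since $\alpha\ne0$, the functional $x_u$ is then a combination of the same kind. In both constructions, the auxiliary variables are retired at once.

*The reduction.* In the indexing problem, Alice holds $a\in\{0,1\}^{n\times n}$ and sends one message. Bob holds $(i,j)$ and must output $a_{ij}$. Success probability $2/3$ requires $\Omega(n^2)$ bits [Kremer *et al.*, 1999]. Take $n$ to be the largest power of two with $4n+k\le N$.

Alice creates loose inputs $u_1,\dots,u_n$. For each $i$ she builds a complete binary tree of gates. Its $j$-th leaf is $u_j$ if $a_{ij}=1$, and a new pinned variable otherwise. After each tree she retires everything except the inputs and the roots $o_i$. She then sends the state of the filter. Bob clamps $u_j$ to $1$, clamps the other inputs to $0$, and requests the mean of $o_i$.

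Let $x^*$ be the assignment obtained by evaluating all gates exactly. Then $x^*_{o_i}=a_{ij}\gamma_j$, where $\gamma_j$ is a known product of $\log_2n$ factors from $\{\alpha,\beta\}$. Thus $|\gamma_j|\ge n^{-O(1)}$. Only the loose priors have nonzero residuals at $x^*$, so $\|z-Mx^*\|\le n^{O(1)}U^{-1/2}$.

Expanding the tree expresses $x_{o_i}$ as $\nu^\top Mx$, with $\|\nu\|\le n^{O(1)}U^{-1/2}$. All these exponents depend only on $A$. Let $\Pi_M$ project onto the range of $M$. The posterior standard deviation of $x_{o_i}$ is $\sigma=\|\Pi_M\nu\|\le\|\nu\|$, and

$$|\mu_{o_i}-x^*_{o_i}|=|\nu^\top\Pi_M(z-Mx^*)|\le\sigma\|z-Mx^*\| .$$

For large $c'$ we have $\|z-Mx^*\|\le1$ and $(N^c+1)\sigma<|\gamma_j|/2$. The filter's answer then determines $a_{ij}$. ∎

### 4.3 The Dichotomy

On the streams of Lemma 12, (1) shows that an $\varepsilon$-accurate mean is within $\sqrt\varepsilon$ posterior standard deviations of the exact one. Lemmas 10–12 therefore give the main result.

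**Theorem 13** *Fix a finite language $\Gamma$ and $0<\varepsilon,\delta<1$.*

*(a) If every template in $\Gamma$ is pair-generated, there is a randomized filter that, on each $(N,U)$-stream, is $\varepsilon$-accurate at all queries with probability at least $1-1/U$. It takes amortized time $(\log U)^{O(1)}$ per unit of operation size, time $O(NU^\delta)$ per query, and $O(NU^\delta)$ words of memory.*

*(b) Otherwise, for some $U=N^{O(1)}$, every filter that is $\varepsilon$-accurate with probability at least $2/3$ on each $(N,U)$-stream needs $\Omega(N^2)$ bits, whatever its running time. For each fixed $c$ and a suitable polynomial $U$, the same holds for estimating one mean within $N^c$ posterior standard deviations.*

The exact KF stores $O(N^2)$ numbers, so (b) matches it up to word length.

## 5 Application to RGMs and Social Networks

An RGM specifies its density as a product of transition, pairwise and observation potentials [Choi *et al.*, 2011]. With scalar variables, all three kinds are pair-generated.

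With vector variables, a transition or pairwise model $x'=Bx+\text{noise}$ is pair-generated exactly when each row of $B$ has at most one nonzero entry. An observation $Hx+\text{noise}$ is pair-generated if, for example, $H$ selects coordinates or has full column rank. In each case the noise covariance may be any fixed positive definite matrix.

**Corollary 14** *Fix an RGM with pair-generated potentials, and fix $0<\varepsilon,\delta<1$. Let it have $N$ state variables, a polynomial horizon, and polynomially bounded priors, weights and data as in Section 2.2. Suppose each timestep has $O(1)$ lifted attaches and $O(N)$ ground potentials in any pattern. Then, with high probability, $\varepsilon$-accurate filtering takes $O(N^{1+\delta})$ amortized time per timestep and $O(N^{1+\delta})$ memory.*

**Proof** The model yields an $(O(N),N^c)$-stream for some constant $c\ge1$. Apply Theorem 13(a) with $\delta/c$ in place of $\delta$. ∎

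Choi *et al.* proposed tracking the tie strengths $X_t(i,j)$ among $n$ people, and suggested coupling $X_t(i,j)$ to $X_t(i,k)$ by a pairwise model. Pairs interact at different times, so this model shatters.

Corollary 14 covers it. The $\Theta(n^3)$ couplings of a timestep form one lifted attach of size $O(n^2)$. Individual interactions and control inputs enter as ground potentials. With $O(n^2)$ interactions, a timestep costs $O(n^{2+\delta})$, compared with $O(n^6)$ for the conventional KF. The same bound holds when a tie is a vector of several strengths, with diagonal coefficients and a different correlated noise in each kind of potential.

On the hard side are the team comparison $x_1+x_2-x_3-x_4$ and the position update $x'-x-v$. Part (b) concerns a language under arbitrary attachment. A particular model that uses such a template in a restricted way may still be easy.

## 6 Related Work

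Choi *et al.* [2015] counter shattering by regrouping variables, and Chen *et al.* [2020] apply lifted variational inference to relational filters. Van den Broeck and Darwiche [2013] study how evidence obstructs lifting in discrete models. Other scalable filters sparsify the information matrix [Thrun *et al.*, 2004] or use low-rank structure [Pnevmatikakis *et al.*, 2014; Schmidt *et al.*, 2023]. We know of no earlier filter with subquadratic memory that guarantees (A1) and (A2) for all pair-generated languages. Classifying a problem by its language of constraints goes back to Schaefer [1978].

Sparse approximate Schur complements are known for Laplacians [Durfee *et al.*, 2017], and related elimination methods exist for connection Laplacians [Kyng *et al.*, 2016]. For scalar pairwise potentials, Lemma 1 already supplies the marginalization step. Boman *et al.* [2008] solve finite element systems by preconditioning with a nearby Laplacian. That method retains the whole original system, which a filter cannot do. Chen *et al.* [2022] note that elimination leaves the class of matrix-weighted Laplacians. Theorem 8 provides a larger representation that is approximately preserved. In particular, it gives vertex sparsifiers of nearly linear size for moderate matrix-weighted Laplacians whose edge weights have bounded dimension and condition number.

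Schild *et al.* [2018] proved that the transfer current matrix has regular norm $O(\log^2n)$, and Gurel-Gurevich *et al.* [2026] improved this to $O(\log n)$. Their results suggested our approach, and the use of entropy to control the gradients of a kernel comes from that line of work. These bounds imply that a sparse approximation exists, by sampling the entries of the dense matrix. Theorem 6 constructs one in nearly linear time.

Several other components are adapted from earlier work. Lemma 2 builds on entry sampling [Achlioptas and McSherry, 2007] and path sampling [Cohen and Lewis, 1999]. Lemma 5 resembles the recovery of structured matrices by Jambulapati *et al.* [2023]. The hierarchy of nodes is the merging scheme of Bentley and Saxe [1980], and exact composition of time intervals underlies parallel filtering [Särkkä and García-Fernández, 2021].

Quadratic memory bounds are known for streaming regression with unrestricted rows [Clarkson and Woodruff, 2009; Dagan *et al.*, 2019]. Kyng and Zhang [2017] encode general linear systems in slight extensions of Laplacians. Lemma 12 uses similar ideas, and shows that any one template outside the pair-generated class suffices.

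## 7 Conclusion and Future Work

For polynomially bounded streams and fixed accuracy, the row spaces of the templates decide whether a language can be filtered in almost linear time and memory. If two-variable equations span them, shattering does not prevent fast and nearly optimal filtering. Otherwise, quadratic memory is unavoidable in the worst case.

The result is asymptotic. Its logarithmic exponents grow quickly with $1/\varepsilon$, $1/\delta$ and the conditioning of the templates, and we report no experiments. It remains open whether $U^\delta$ can be replaced by a power of $\log U$ for all pair-generated languages. It also remains to classify languages whose templates may be attached only to whole vector variables.

## A Details of the Basic Operations

**Proof of Lemma 1** We use three published results.

1. Symmetric diagonally dominant systems can be solved in nearly linear time [Spielman and Teng, 2014].
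2. So can positive definite systems with nonpositive off-diagonal entries, with polylogarithmic dependence on the condition number [Daitch and Spielman, 2008; Ahmadinejad *et al.*, 2019].
3. Given a connected graph with $m$ edges and a vertex set $V$, a Laplacian with $\tilde O(|V|/\eta^2)$ edges that is $\approx_\eta$ the Schur complement on $V$ can be found in time $\tilde O(m/\eta^2)$, with high probability [Durfee *et al.*, 2017].

Let $\bar L$ be the comparison matrix. By the second result, we can compute $s$ with all entries of $\bar Ls$ in $[\frac12,\frac32]$. Since $\bar L^{-1}$ is nonnegative, $s\ge0$, and hence $s_u\ge1/(2\bar L_{uu})$. For $S=\mathrm{diag}(s)$, row $u$ of $SLS$ has margin $s_u(\bar Ls)_u$. The first result completes (i).

For (ii), $SLS$ is the Gram matrix of a signed incidence matrix in which every vertex is joined to the ground. Apply the third result to its double cover, keeping the ground and both copies of $V$. Substitute $x_{u^\pm}=\pm x_u/\sqrt2$ and $x_0=0$. By the direct sum decomposition of the cover, the exact Schur complement becomes $\mathrm{Sc}(SLS,V)$. Each edge of the approximation becomes a row with at most two nonzeros. Undoing the scaling gives $B$. ∎

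**Proof of Lemma 2** Let $Q=|X_1|\cdots|X_j|$, so that $\|Q\|\le K$. Let $\hat Q=\left(\begin{smallmatrix}0&Q\\Q^\top&0\end{smallmatrix}\right)$, and compute

$$\binom uv=\sum_{i=0}^{\lceil\log_2(p+q)\rceil}\big(\hat Q/2K\big)^i\,\mathbf 1 .$$

The first omitted term has entries at most $1$. Hence $Qv\le2Ku$ and $Q^\top u\le2Kv$.

The entry $X_{ab}$ is the sum, over index paths $\pi$ from $a$ to $b$, of the product $x_\pi$ of the entries along $\pi$. From each row $a$ with $(Qv)_a>0$, draw $s$ independent paths with probabilities $p_\pi=|x_\pi|v_b/(Qv)_a$. After computing the vectors $|X_i|\cdots|X_j|v$ and the corresponding prefix sums, each draw takes time $\tilde O(1)$.

If a drawn path has $v_b\ge u_a$, add $x_\pi/(sp_\pi)$ to entry $(a,b)$. This estimates the part of $X$ with $v_b\ge u_a$ without bias.

Each contribution has magnitude at most $2Ku_a/(sv_b)\le2K/s$. The second moments of the contributions to $(a,b)$ sum to at most $2KQ_{ab}u_a/(sv_b)$. Along a column, these quantities sum to at most $4K^2/s$, because $Q^\top u\le2Kv$. The same bound holds along a row, because $u_a/v_b\le v_b/u_a$ and $Qv\le2Ku$.

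The matrix Bernstein inequality [Tropp, 2012] now gives error at most $\eta/2$ for $s=O(K^2\eta^{-2}\log U)$. The entries with $v_b<u_a$ are handled by the transposed procedure.

The same samples, with $|x_\pi|$ in place of $x_\pi$, give a matrix that dominates $|\tilde X|$ and is within $\eta$ of $Q$. Hence $\|\tilde X\|_r\le K+1$. ∎
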